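# Banach's Theorem beyond Hilbert Space: Exact Tensor Relaxation for Complex Polynomials of High Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a Hilbert space, a homogeneous polynomial and its symmetric multilinear form have the same norm. We show that, over the complex field, this theorem of Banach holds for many non-Euclidean norms once the degree is large. There are three main results. First, the equality holds in all sufficiently large degrees on every complex normed space satisfying a four-point inequality, and all maximizers of the multilinear form are then symmetric up to phases. The degree threshold is independent of the dimension. The complex $L_p$ spaces and Schatten classes with $1<p<\infty$ are covered, and for $p$ close to 2 every degree $d\ge3$ is allowed. Second, as $p\downarrow1$ the threshold for complex $L_p$ is $e^{p/(p-1)}$, up to a factor polynomial in $p/(p-1)$. Third, for $p\ge2$ and $d\ge2$, the relaxation with two distinct blocks is exact on all complex $L_p$ spaces if and only if $d\ge p$.

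**Keywords:** polynomial optimization, tensor relaxation, polarization constant, Bernstein inequality.

**Mathematics Subject Classification:** 46G25, 15A69, 90C26, 41A17.

## 1 Introduction

A standard way to maximize a homogeneous polynomial $f(x)=F(x,\dots,x)$ of degree $d$ is to give each argument of the symmetric tensor form $F$ its own variable. The relaxed objective is linear in each block, which suits the Maximum Block Improvement (MBI) method of Chen, He, Li and Zhang [6]. Those authors prove that the relaxation does not change the maximum modulus over a Euclidean sphere, a fact that goes back to Banach [1]. They also show by an example that this fails over a box. It is then natural to ask for which constraint sets the relaxation is exact. For $\ell_p$ balls [12], and for several complex models [13], it has been used with a loss that depends on the degree.

In functional analysis the worst-case loss is called the $d$-th polarization constant $c(d,X)$ of the space $X$. It lies between 1 and $d^d/d!$. Benítez and Sarantopoulos [2] proved that a real space with $c(2,X)=1$ is an inner product space. Over the complex field there are some further spaces with all constants equal to 1, such as the sum $H\oplus_\infty\mathbb C$ for a Hilbert space $H$; see Harris [11].

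For complex $L_p$, Harris [11] proved $c(d,L_p)\le(d^d/d!)^{|p-2|/p}$ when $d$ is a power of two, and conjectured this bound for all $d$. Sarantopoulos [16] found the best constant, $d^{d/p}/d!$, in the range $1\le p\le d/(d-1)$. Further estimates are given by Chatzakou and Sarantopoulos [5]. For fixed $p\ne2$, the published dimension-free upper bounds known to us grow exponentially with $d$.

Two earlier results are closest to ours. Dimant, Galicer and Rodríguez [7] proved that $c(d,X)^{1/d}\to1$ for each finite-dimensional complex space. Carando and Rodríguez [4] proved that, on a complex Hilbert space, a nonzero symmetric form of degree at least three attains its norm only at collinear vectors.

In this paper we prove that, for complex scalars and $1<p<\infty$,
$$c(d,L_p)=1\qquad\text{for all sufficiently large }d.$$
More generally, $c(d,X)=1$ for $d\ge d_0(K)$ whenever the complex space $X$ satisfies
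$$\|x+iy\|^2+\|x-iy\|^2\le\|x+Ky\|^2+\|x-Ky\|^2\qquad\text{for all }x,y\in X. \tag{$Q_K$}$$
Every complex interpolation space with one Hilbert endpoint satisfies this for some $K\ge1$. If $K$ is close enough to 1, one may take $d_0(K)=3$.

For $L_p$ we determine the exponential order of the threshold as $p\downarrow1$. For $p>2$ we only place it between $p$ and $C^p$. In that range, however, we find the exact threshold for the two-block relaxation $F(x,\dots,x,y)$, that is, for Bernstein's inequality $\|Df\|\le d\|f\|$.

Section 2 fixes the notation. Section 3 gives a general criterion for exactness, which is applied to $(Q_K)$ in Section 4 and to $L_p$ in Section 5. Section 6 shows that $(Q_K)$ is also necessary within the class of $C^2$ strongly pseudoconvex norms on $\mathbb C^n$, and gives two counterexamples.

## 2 Notations and Models

All spaces are complex, except in Example 6.3. Capital letters $F,G$ denote bounded symmetric multilinear forms, and $f,g$ denote the associated homogeneous polynomials. We write $x^{[r]}$ for $r$ copies of the argument $x$, and $x_S$ for the list $(x_j)_{j\in S}$. The letter $C$ denotes absolute constants. The two models are
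$$(H)\quad \sup_{\|x\|=1}|f(x)|,\qquad\qquad (T)\quad\sup_{\|x_1\|=\dots=\|x_d\|=1}|F(x_1,\dots,x_d)|,$$
with optimal values $\|f\|\le\|F\|$. We call $X$ *exact in degree $d$* if $\|f\|=\|F\|$ for every symmetric $d$-linear form on $X$.

A tuple of unit vectors $(x_1,\dots,x_d)$ is *extremal* if $|F(x_1,\dots,x_d)|=\|F\|=1$ for some symmetric $F$. It is *collinear* if its entries are unimodular multiples of one vector. Extremality is preserved when entries are multiplied by phases. It also passes to subtuples, by freezing the other arguments. If $X$ is finite-dimensional and all its extremal $d$-tuples are collinear, then $X$ is exact in degree $d$.

A *support pair* $(x,\varphi)$ consists of a vector and a linear functional with $\|x\|=\|\varphi\|=\varphi(x)=1$. Its *height function* is
$$h(w)=\|x+w\|^2-1,\qquad w\in\ker\varphi.$$
This function is convex and nonnegative, and $h(0)=0$.

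We use three classical facts. The first is the polarization formula: if $\varepsilon_j$ are independent and uniform on the unit circle, then
$$G(y_1,\dots,y_r)=\frac1{r!}\,\mathbb E\Big[\bar\varepsilon_1\cdots\bar\varepsilon_r\,g\Big(\sum_j\varepsilon_jy_j\Big)\Big]. \tag{1}$$
In particular $\|G\|\le e^r\|g\|$. The second is Cauchy's estimate: for $G$ of degree $m$ and any $t>0$,
$$|G(z^{[m-1]},w)|\le\frac{\|g\|}{mt}\max_{|\zeta|=t}\|z+\zeta w\|^m. \tag{2}$$
The third is Carathéodory's inequality: if a polynomial $\sum a_r\zeta^r$ has real part at most $E$ on the unit disc, then $|a_r|\le2(E-\operatorname{Re}a_0)$ for $r\ge1$. If its modulus is at most $E$ there, a rotation gives
$$|a_r|\le2(E-|a_0|),\qquad r\ge1. \tag{3}$$

## 3 A Criterion for Exactness

Fix an integer $\Gamma\ge2$, and put
$$k=6\Gamma+1,\qquad\delta=\frac1{3k\Gamma^2}. \tag{4}$$
Given also an integer $n\ge k$ and $\gamma\in(0,1)$, consider two conditions on $X$.

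**(D)** For every support pair, $h(\zeta w)\le\Gamma h(w)$ whenever $h(w)\le1$ and $\zeta\in\mathbb C$, $|\zeta|\le12$.

**(G)** For every support pair $(z,\psi)$, every unit vector $y$ with $|\psi(y)|<1-\delta$, and every $G$ of degree $m\ge n$,
$$|G(z^{[m-1]},y)|\le(1-\gamma)\|g\|.$$

Under (D), $h(w)=0$ gives $h(12^jw)=0$ for all $j$, and hence $w=0$.

**Theorem 3.1** *Let $X$ be finite-dimensional and satisfy (D) and (G). If $d\ge3n/\gamma$, then every extremal $d$-tuple is collinear. In particular, $X$ is exact in degree $d$.*

The main step is to show that an extremal tuple which is nearly collinear must be exactly collinear.

**Lemma 3.2** *Let $X$ be finite-dimensional and satisfy (D). Let $(x_1,\dots,x_k)$ be extremal, and suppose that a support pair $(z,\psi)$ satisfies $|\psi(x_j)|\ge1-\delta$ for all $j$. Then the tuple is collinear.*

*Proof.* Choose $F$ with $F(x_1,\dots,x_k)=\|F\|=1$. Put $x=x_1$ and $\varphi=F(\cdot,x_2,\dots,x_k)$, so that $(x,\varphi)$ is a support pair. We use the inequality $(1-t)^{-2}\le1+3t$ for $0\le t\le1/8$.

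*Step 1: passing from $\psi$ to $\varphi$.* Write $x_j/\psi(x_j)=z+v_j$. Each $v_j$ lies in $\ker\psi$ and has height at most $3\delta$ for the pair $(z,\psi)$. Let $\eta=\max_j|\varphi(v_j)|$. Applying (D) with a suitable $\zeta$ of modulus 12 gives
$$|\varphi(z)|+12\eta\le(1+3\Gamma\delta)^{1/2}.$$
Also $|\varphi(z)|+\eta\ge|\varphi(z+v_1)|\ge1$. Hence $\eta\le\Gamma\delta/7$, and
$$|\varphi(x_j)|\ge(1-\delta)(1-2\eta)\ge1-\Gamma\delta.$$

From now on $h$ is the height function of $(x,\varphi)$. Write
$$z_j=x_j/\varphi(x_j)=x+w_j,\qquad s=\max_jh(w_j).$$
Then $w_1=0$ and $s\le3\Gamma\delta$, so $k\Gamma s\le1$. It suffices to prove $s=0$. Suppose that $s>0$, and relabel so that $h(w_2)=s$.

*Step 2: bounding the Taylor coefficients.* Let $\Omega$ be the convex hull of the vectors $\zeta w_j$ with $|\zeta|\le12$. By (D) and convexity, $h\le\Gamma s$ on $\Omega$. Thus
$$|f(x+w)|\le E:=(1+\Gamma s)^{k/2}\le1+k\Gamma s,\qquad w\in\Omega.$$
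Put $\Delta=E-|f(x)|$. Applying (3) to $\zeta\mapsto f(x+\zeta w)$ gives
$$\binom kr|F(x^{[k-r]},w^{[r]})|\le2\Delta,\qquad w\in\Omega,\ r\ge1.$$
For any indices $j_1,\dots,j_r$, with repetitions allowed, the sums $\sum_l\varepsilon_lw_{j_l}$ lie in $(r/12)\Omega$. Since $(r/12)^r/r!\le4^{-r}$, formula (1) yields
$$\binom kr|F(x^{[k-r]},w_{j_1},\dots,w_{j_r})|\le2\Delta\,4^{-r}. \tag{5}$$
Expanding in the $w_j$ and using (5), we obtain
$$1\le\prod_j\|z_j\|=|F(z_1,\dots,z_k)|\le|f(x)|+\tfrac23\Delta=E-\tfrac13\Delta.$$
Therefore $\Delta\le3k\Gamma s$.

*Step 3: the coupling between two blocks.* Let $\beta=F(w_2,w_2,z_3,\dots,z_k)$. Its expansion has $\binom{k-2}{r-2}$ terms of order $r$ in the $w_j$. By (5),
$$|\beta|\le\frac{2\Delta}{k(k-1)}\sum_{r\ge2}r(r-1)4^{-r}=\frac{16\Delta}{27k(k-1)}\le\frac{16\Gamma s}{9(k-1)}<\frac s3. \tag{6}$$
On the other hand, $F(w_2,z_2,z_3,\dots,z_k)=0$, because it is a multiple of $\varphi(w_2)$. By symmetry it follows that $F(x,w_2,z_3,\dots,z_k)=-\beta$. Hence
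$$|\beta|\ge|F(x,z_2,z_3,\dots,z_k)|-|F(x,x,z_3,\dots,z_k)|\ge(\sqrt{1+s}-1)\prod_{j\ge3}\|z_j\|\ge\frac s3.$$
This contradicts (6). $\square$

*Proof of Theorem 3.1.* We merge blocks one at a time, as in the inductive proofs of Banach's theorem (cf. [6, 11]). Here the induction starts with a loss, and (G) recovers part of that loss at each step.

Let $|F(x_1,\dots,x_d)|=\|F\|=1$. For a proper subset $S$ of the indices, put
$$\mu(S)=\max_{\|z\|=1}|F(z^{[d-|S|]},x_S)|\le1.$$
Start with any $S$ of size $d-n$. By (1), $\mu(S)\ge e^{-n}$.

Choose a support pair $(z,\psi)$ with $z$ attaining $\mu(S)$. If some $j\in S$ has $|\psi(x_j)|<1-\delta$, apply (G) to the form obtained by freezing $x_{S\setminus\{j\}}$. This gives $\mu(S\setminus\{j\})\ge e^\gamma\mu(S)$. Remove $j$ from $S$ and repeat.

Since $\mu\le1$, there are at most $n/\gamma$ removals. We end with $|S|\ge n$ and with a support pair such that $|\psi(x_j)|\ge1-\delta$ for all $j\in S$. By Lemma 3.2, any $k$ of these vectors are collinear. After changing phases, they all equal one vector $x$.

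Let $y$ be any remaining entry, and let $(x,\varphi)$ be a support pair. The tuple $(x^{[n-1]},y)$ is extremal, so (G) forces $|\varphi(y)|\ge1-\delta$. Lemma 3.2, applied to $(x^{[k-1]},y)$, shows that $y$ is a multiple of $x$. $\square$

## 4 Norms with a Four-Point Inequality

### 4.1 Exactness in high degree

**Theorem 4.1** *For each $K\ge1$ there is an integer $d_0(K)$, with $3\le d_0(K)\le\exp(CK^5)$, having the following property. If a complex normed space $X$ of any dimension satisfies $(Q_K)$ and $d\ge d_0(K)$, then $X$ is exact in degree $d$, and all its extremal $d$-tuples are collinear.*

We need a growth estimate for the height function. In qualitative form it belongs to the theory of convex functions with quasiconformal gradient; see Kovalev and Maldonado [14]. We give a direct proof. Put
$$a=1+K^{-2},\qquad b=1+K^2,\qquad\Lambda=3\cdot2^{(6K+1)b},$$
and note that $1/a+1/b=1$.

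**Lemma 4.2** *Under $(Q_K)$, every height function satisfies*
$$h(\zeta w)\le\Lambda\max\{|\zeta|^a,|\zeta|^b\}\,h(w),\qquad\zeta\in\mathbb C.$$

*Proof.* The function $u(\zeta)=h(\zeta w)$ is convex and nonnegative, with $u(0)=0$. It satisfies
$$u(\zeta+i\xi)+u(\zeta-i\xi)\le u(\zeta+K\xi)+u(\zeta-K\xi). \tag{7}$$

Let $\omega=(1+i/K)/2$. Using (7) at the pair $(\zeta/2,\zeta/(2K))$ gives $u(\omega\zeta)+u(\bar\omega\zeta)\le u(\zeta)$. Thus the convex set $\{u\le u(1)\}$ contains $0$ and all the points $\omega^j,\bar\omega^j$. We have $|\omega|\ge1/2$ and $\pi/(4K)\le\arg\omega\le\pi/4$. The points with $0\le j\le\lceil4K\rceil$ therefore surround the origin, with angular gaps at most $\pi/4$. Consequently
$$u(\zeta)\le u(1)\qquad\text{for }|\zeta|\le\kappa:=2^{-6K}. \tag{8}$$

Next let $\tilde u$ be a mollification of $u$. It satisfies (7), so $D^2\tilde u(i\xi,i\xi)\le K^2D^2\tilde u(\xi,\xi)$ for all $\xi$. Let $\tilde m(r)$ be the mean of $\tilde u-\tilde u(0)$ on the circle of radius $r$. The means of the second derivatives in the radial and tangential directions are $\tilde m''$ and $\tilde m'/r$. Hence
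$$K^{-2}\tilde m'\le r\tilde m''\le K^2\tilde m'.$$
Integrating from 0 gives $a\tilde m\le r\tilde m'\le b\tilde m$. In the limit, the circular mean $m$ of $u$ satisfies
$$m(tr)\le\max\{t^a,t^b\}\,m(r),\qquad t,r>0.$$

Since $u$ is nonnegative and subharmonic, the Poisson formula gives $u(\zeta)\le3m(2|\zeta|)$. Take $r=\kappa$ and $t=2|\zeta|/\kappa$, and apply (8). $\square$

*Proof of Theorem 4.1.* Condition $(Q_K)$ passes to subspaces. By restricting to the span of any given $d$ vectors, we may assume that $X$ is finite-dimensional.

Lemma 4.2 gives (D) with $\Gamma=\lceil12^b\Lambda\rceil$. To check (G), write $y=\psi(y)z+w$. Then $\|w\|\le2$ and $h(w)\le8$, so $h(\zeta w)\le8\Lambda|\zeta|^a$ for $|\zeta|\le1$. Estimate (2), with $t=(8\Lambda m)^{-1/a}$, gives
$$|G(z^{[m-1]},y)|\le\big(|\psi(y)|+16\Lambda m^{-1/b}\big)\|g\|.$$
Thus (G) holds with $\gamma=\delta/2$ and $n=\lceil(32\Lambda/\delta)^b\rceil$, and Theorem 3.1 applies. Both $\log\Lambda$ and $\log(1/\delta)$ are $O(K^3)$, so $\log(3n/\gamma)=O(K^5)$. $\square$

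The following proposition shows that the theorem covers the $\theta$-Hilbertian spaces of Pisier [15]. Its proof is Stein's interpolation argument for Markov semigroups [17], applied on a two-point space.

**Proposition 4.3** *Let $X=[X_0,X_1]_\theta$ be a complex interpolation space, where $X_1$ is a Hilbert space and $0<\theta<1$. Then $X$ satisfies $(Q_K)$ with $K=\cot(\pi\theta/4)$. In particular, for $1<p<\infty$, all complex $L_p$ spaces, the Schatten class $S_p$, and their subspaces satisfy $(Q_K)$ with*
$$K=\cot\frac{\pi}{2\max\{p,\,p/(p-1)\}}.$$

*Proof.* Define $T_\lambda(x+y,x-y)=(x+\lambda y,x-\lambda y)$. For $\lambda\in[-1,1]$ this is a convex combination of the identity and the swap, so it is a contraction on $X_0\oplus_2X_0$. For $|\lambda|\le1$ it is a contraction on $X_1\oplus_2X_1$, by the parallelogram law.

The function $\lambda(\zeta)=i\tan(\pi\zeta/4)$ is bounded and analytic on the strip $0\le\operatorname{Re}\zeta\le1$. It maps the left edge into $[-1,1]$ and the right edge into the unit circle. Complex interpolation commutes isometrically with $\oplus_2$ [3, Theorem 5.1.2]. Hence $T_{\lambda(\theta)}=T_{i/K}$ is a contraction on $X\oplus_2X$, which is $(Q_K)$.

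For $L_p$ and $S_p$ with $p\neq2$, interpolate between the exponent 1 or $\infty$ and the exponent 2. For $p=2$, use the parallelogram law. $\square$

### 4.2 Exactness from degree three

**Theorem 4.4** *There is $K_0>1$ such that one may take $d_0(K)=3$ for all $K\le K_0$. In particular, complex $L_p$ and $S_p$ are exact in every degree $d\ge3$ when $p$ is sufficiently close to 2.*

*Proof.* It suffices to show that extremal triples are collinear. We begin with an observation. Suppose that a convex function $U$ on $\mathbb C^N$ satisfies
$$U(x+iy)+U(x-iy)\le U(x+y)+U(x-y). \tag{9}$$
Replacing $y$ by $iy$ shows that equality holds. After mollification, this says that all derivatives $\partial_j\partial_lU$ and $\bar\partial_j\bar\partial_lU$ vanish. All third derivatives then vanish too. Hence $U$ is a Hermitian form plus a real affine function.

Suppose that the theorem fails. Then there are spaces satisfying $(Q_{K_\nu})$, with $K_\nu\to1$, each spanned by a non-collinear extremal triple $(x_1,x_2,x_3)$ with form $F$. We suppress the index $\nu$ on these objects.

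In Auerbach bases the norms are uniformly equivalent. Along a subsequence, therefore, the norms, triples and forms converge. By the observation, the limit norm is Hilbertian. The limit triple is extremal, so it is collinear by the theorem of Carando and Rodríguez [4] stated in Section 1.

Define $x,\varphi,z_j,w_j,s$ as in Lemma 3.2, with $h(w_2)=s$. Then $s>0$ and $s\to0$. For $\xi=(\xi_2,\xi_3)\in\mathbb C^2$, put
$$w(\xi)=\xi_2w_2+\xi_3w_3,\qquad U_\nu(\xi)=h(w(\xi))/s.$$
Denote the coordinate vectors of $\mathbb C^2$ by $e_2,e_3$. The convex functions $U_\nu$ are locally uniformly bounded, by Lemma 4.2. A subsequence converges locally uniformly to a function $U\ge0$ satisfying (9), with $U(0)=0$ and $U(e_2)=1$. Thus $U$ is a Hermitian form.

Now consider the symmetric multiaffine polynomials
$$P_\nu(\xi,\xi',\xi'')=\frac2s\left(\frac{F(x+w(\xi),x+w(\xi'),x+w(\xi''))}{F(z_1,z_2,z_3)}-1\right).$$
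They vanish at $(0,e_2,e_3)$. From $2\operatorname{Re}(\zeta-1)\le|\zeta|^2-1$ and $\|F\|=1$ we get, locally uniformly,
$$\operatorname{Re}P_\nu\le U(\xi)+U(\xi')+U(\xi'')-U(e_2)-U(e_3)+o(1).$$
By Carathéodory's inequality their coefficients are bounded. Let $P$ be a subsequential limit. Then
$$\Psi:=U(\xi)+U(\xi')+U(\xi'')-U(e_2)-U(e_3)-\operatorname{Re}P\ \ge\ 0.$$

Since $U$ is quadratic, the cubic part of $P$ must vanish. The quadratic part of $P$ is $B(\xi,\xi')+B(\xi,\xi'')+B(\xi',\xi'')$ for a symmetric complex bilinear form $B$.

The nonnegative quadratic polynomial $\Psi$ vanishes at $(0,e_2,e_3)$ and, by symmetry, at $(e_2,0,e_3)$. Its quadratic part therefore vanishes at $(e_2,-e_2,0)$, which gives $\operatorname{Re}B(e_2,e_2)=-2$. At $(ie_2,ie_2,ie_2)$ that quadratic part then equals $3+3\operatorname{Re}B(e_2,e_2)=-3$. This contradicts $\Psi\ge0$.

The last assertion follows from Proposition 4.3. $\square$

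The proof gives no numerical value for $K_0$.

The MBI framework allows several blocks to be optimized together [6]. Our theorems describe the points at which such a search can stop.

**Corollary 4.5** *Let $X$ satisfy $(Q_K)$ and let $d\ge d_0(K)$. Suppose that a feasible point of $(T)$ has nonzero value and cannot be improved by changing any $d_0(K)$ blocks. Then it is collinear, and each of its blocks attains the same value in $(H)$.*

*Proof.* Every subtuple of length $d_0(K)$ is extremal, and hence collinear. $\square$

## 5 Polynomial Optimization over Complex $L_p$ Balls

By approximation with simple functions, it is enough to prove each norm inequality of this section on $\ell_p^N$, for all $N$.

### 5.1 The relaxation with two blocks

**Theorem 5.1** *Let $d\ge2$ and $2\le p\le\infty$. If $p\le d$, then every symmetric $d$-linear form on a complex $L_p$ space satisfies*
$$\sup_{\|x\|=\|y\|=1}|F(x^{[d-1]},y)|=\|f\|. \tag{10}$$
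*If $p>d$, then (10) fails for some form on $\ell_p^3$.*

*Proof.* Let $p\le d$, and let $\mathbb E$ denote the mean over the unit circle. We claim that for any scalars $x,y$ there is a function $z$ in the disc algebra with
$$z(0)=x,\qquad z'(0)=\frac{2y}d,\qquad(\mathbb E|z|^d)^{2/d}\le2^{2/d}\Big(\frac{d-1}d|x|^2+\frac1d|y|^2\Big). \tag{11}$$
We use the classical extremal functions for coefficient problems in Hardy spaces (see [8, Chapter 8]). By rotations, assume that $x,y\ge0$; the case $x=y=0$ is trivial. Concavity gives
$$t^{2/d}\le2^{2/d}\big(1+(t-2)/d\big),\qquad t\ge0. \tag{12}$$

If $y\le x$, take $z(\zeta)=x(1+\zeta y/x)^{2/d}$. Then $\mathbb E|z|^d=x^d(1+y^2/x^2)$, and (12) gives (11).

If $y>x$, choose $c>0$ and $\alpha\in[0,1)$ such that, with $u=1-\alpha^2$,
$$x=c\alpha,\qquad y=c\big(1+(d/2-1)u\big).$$
This is possible by the intermediate value theorem. Take $z(\zeta)=c(\alpha+\zeta)(1+\alpha\zeta)^{2/d-1}$. It has the required value and derivative at 0, and $\mathbb E|z|^d=c^d(2-u)$. Since $y^2\ge c^2(1+(d-2)u)$, we have
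$$\tfrac{d-1}dx^2+\tfrac1dy^2\ge c^2(1-u/d).$$
Again (12) gives (11).

For unit vectors $x,y\in\ell_p^N$, apply (11) in each coordinate to obtain a curve $z$. Then $(f\circ z)'(0)=2F(x^{[d-1]},y)$. Use Cauchy's formula, then Minkowski's integral inequality (as $d\ge p$), and then the triangle inequality in $\ell_{p/2}$ (as $p\ge2$):
$$2|F(x^{[d-1]},y)|\le\|f\|\,\mathbb E\|z\|_p^d\le2\|f\|\,\Big\|\tfrac{d-1}d|x|^2+\tfrac1d|y|^2\Big\|_{p/2}^{d/2}\le2\|f\|.$$
This proves (10).

Now let $p>d$, and give $\{0,1,2\}$ the uniform probability measure. Suppose that (10) holds on this space. Take the unit vectors with coordinates $x_j=e^{ij\theta}$ and $y_j=x_j^{1-d}$. By the Hahn–Banach and Riesz theorems, there is a measure $\nu$ on the unit sphere, of total variation at most 1, such that
$$F(x^{[d-1]},y)=\int f\,d\nu\qquad\text{for all }f\text{ of degree }d.$$
By homogeneity we may absorb phases into the points, and so assume that $\nu\ge0$.

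For $f(z)=\frac13\sum_jz_j^d$ the left side equals 1, while $|f(z)|\le\|z\|_d^d\le1$ on the sphere. Since $p>d$, the equality case of Hölder's inequality shows that $\nu$ is a probability measure, and that each $z_j$ is almost surely a $d$-th root of unity.

On such points, $\frac1d\sum_{r=0}^{d-1}z_j^{d-r}z_l^r$ is the indicator of $z_j=z_l$. Evaluating its multilinear form, with $\tau=(l-j)\theta$, gives
$$\nu(z_j\ne z_l)=1-\frac1d\sum_{|r|<d}\Big(1-\frac{|r|}d\Big)e^{ir\tau}=\frac{d^2-1}{12}\tau^2+O(\tau^4).$$
For small $\theta\ne0$ this contradicts $\nu(z_0\ne z_2)\le\nu(z_0\ne z_1)+\nu(z_1\ne z_2)$. $\square$

That Bernstein's inequality can fail for $p=\infty$ was known; see Tonge [18].

### 5.2 The threshold for the full relaxation

Let $d(p)$ be the least positive integer such that all complex $L_p$ spaces are exact in every degree $d\ge d(p)$.

**Theorem 5.2** *Let $1<p<\infty$ and $q=p/(p-1)$.*

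1. *If $p<2$, then $e^{q-2}<d(p)\le Cq^{21}e^q$.*
2. *If $p>2$, then $p\le d(p)\le C^p$.*
3. *If $p\ne2$ is sufficiently close to 2, then $d(p)=3$.*

*Proof.* *Lower bounds.* For $p>2$, use Theorem 5.1. For $p<2$, take $f(z)=z_1^{d-1}z_2$ on $\ell_p^2$. Then
$$F(e_1^{[d-1]},e_2)=\frac1d,\qquad\|f\|^p=\frac{(d-1)^{d-1}}{d^d}.$$
Exactness therefore fails when $d^{p-1}<(1+\frac1{d-1})^{d-1}$. This holds for $d=2$. It also holds for $2\le d\le e^{q-2}$: the logarithm of the right side is at least $1-1/d$, and
$$\frac{\log d}{1-1/d}<\log d+1\le\frac1{p-1}.$$
This proves the lower bounds. Together with Theorem 4.4, it also proves part 3.

*Condition (D).* For scalars $x,w$, let $R(x,w)$ be the remainder in the first-order Taylor expansion of $|x+w|^p$ at $w=0$. Put $\Phi(x,w)=(|x|+|w|)^{p-2}|w|^2$, with $\Phi(0,0)=0$. We claim that
$$\frac{\Phi}{2q}\le R\le27\Phi\quad(p<2),\qquad\qquad10^{-p}\Phi\le R\le p^2\Phi\quad(p>2). \tag{13}$$
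Indeed, the second derivative of $t\mapsto|x+tw|^p$ lies between $p$ and $p(p-1)$ times $|x+tw|^{p-2}|w|^2$. Taylor's formula with integral remainder gives the first and last bounds at once. It gives the second when $|w|\le|x|/2$; otherwise use $R\le3(|x|+|w|)^p$. For the third, note that $|x+tw|\ge(|x|+|w|)/10$ on $[0,1/8]$ if $|w|\le4|x|$, and on $[1/2,1]$ otherwise.

For a support pair $(x,\varphi)$ in $\ell_p^N$ and $w\in\ker\varphi$, the linear terms cancel, so
$$h_p(w):=\|x+w\|^p-1=\sum_jR(x_j,w_j).$$
For $|\zeta|\le12$ we have $\Phi(x,\zeta w)\le12^{\max\{2,p\}}\Phi(x,w)$. By (13), $h_p(\zeta w)\le Cq\,h_p(w)$ if $p<2$, and $h_p(\zeta w)\le C^ph_p(w)$ if $p>2$.

If $p<2$, then $h_p\le h\le2h_p+h_p^2$, so (D) holds with $\Gamma\le Cq^2$. If $p>2$, then $h\le h_p$, and $h_p\le2^{p/2}h$ whenever $h\le1$. So (D) holds with $\Gamma\le C^p$. Define $\delta$ by (4). In checking (G) we may assume that $\|g\|=1$.

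*Condition (G) for $p>2$.* Write $y=\psi(y)z+w$, with $\|w\|\le2$. By (13), $h_p(\zeta w)\le p^23^p|\zeta|^2$ for $|\zeta|\le1$. Estimate (2), with $t=(p^23^pm)^{-1/2}$, gives
$$|G(z^{[m-1]},w)|\le ep\,3^{p/2}m^{-1/2}.$$
Thus (G) holds with $\gamma=\delta/2$ and some $n\le C^p$. Theorem 3.1 proves part 2.

*Condition (G) for $p<2$.* Put $M=2e^{q+1}$ and let $m\ge M$. Split $y=y'+y''$, where $y''$ keeps the coordinates with $|y_j|>M|z_j|$. Let $\sigma=\|y''\|^p$.

The vector $w=y'-\psi(y')z$ satisfies $\|w\|\le2$ and $|w_j|\le2M|z_j|$. By (13),
$$h_p(\zeta w)\le27|\zeta|^2(2M)^{2-p}\|w\|^p\le108M|\zeta|^2.$$
Estimate (2), with $t=(108Mm)^{-1/2}$, gives
$$|G(z^{[m-1]},y')|\le|\psi(y')|+30\sqrt{M/m}.$$

Next put $\lambda=(2/M)^{p-1}$, so that $e\lambda=e^{-2(p-1)}\le p^{-2}$. For $|\zeta|=t\le1/M$, the mean value theorem in each coordinate gives
$$\|z+\zeta y''\|^p\le1+pt\sigma(1/M+t)^{p-1}\le1+pt\sigma\lambda.$$
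If $\sigma>0$, apply (2) with $t=\min\{1/M,\,1/(m\sigma\lambda)\}$. This gives
$$|G(z^{[m-1]},y'')|\le e\lambda\sigma+eM/m,$$
which is also true when $\sigma=0$. Altogether,
$$|G(z^{[m-1]},y)|\le|\psi(y')|+\sigma/p^2+33\sqrt{M/m}.$$

We bound the first two terms in two ways. Since $|\psi(y')|\le(1-\sigma)^{1/p}\le1-\sigma/p$, their sum is at most $1-\sigma/(2q)$. Since $|\psi(y'')|\le\sum_j|z_j|^{p-1}|y''_j|\le\sigma$ and $|\psi(y)|<1-\delta$, their sum is also at most $1-\delta+2\sigma$. Using the first bound if $\sigma\ge\delta/4$ and the second otherwise, the sum is at most $1-\delta/(8q)$.

Hence (G) holds with $\gamma=\delta/(16q)$ and $n=\lceil M(33/\gamma)^2\rceil$. Since $1/\gamma\le Cq^7$, Theorem 3.1 gives $d(p)\le Cq^{21}e^q$. $\square$

The endpoints must be excluded. The polynomial $z_1^{d-1}z_2$ and Theorem 5.1 show that $\ell_1^2$ and $\ell_\infty^3$ are not exact in any degree $d\ge2$.

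## 6 Smooth Norms and Counterexamples

Let $\rho=\|\cdot\|^2$ be of class $C^2$ on $\mathbb C^N\setminus\{0\}$, where $N\ge2$. Write its second-order Taylor term at $x$ as
$$Q_x(y)=L_x(y)+\operatorname{Re}A_x(y),$$
where $L_x$ is a Hermitian form and $A_x$ is a complex quadratic form. Convexity gives $Q_x\ge0$. The norm is *strongly pseudoconvex* if $L_x$ is positive definite for every $x\ne0$.

**Theorem 6.1** *For a $C^2$ strongly pseudoconvex norm on $\mathbb C^N$, the following are equivalent:*

1. *$Q_x$ is positive definite for every $x\ne0$;*
2. *$(Q_K)$ holds for some $K$;*
3. *the space is exact in all sufficiently large degrees;*
4. *the space is exact in at least one degree $d\ge2$.*

*Proof.* Assume 1. By homogeneity and compactness, there is $K\ge1$ with $Q_z(iy)\le K^2Q_z(y)$ for all $y$ and all $z\ne0$. For linearly independent $x,y$, the function
$$(s,t)\mapsto\rho\big(x+\tfrac s2(K+i)y+\tfrac t2(K-i)y\big)$$
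then has a nonnegative mixed second derivative. Integrating it over $[-1,1]^2$ gives $(Q_K)$, and dependent pairs follow by continuity. Thus 1 implies 2. Theorem 4.1 shows that 2 implies 3, and 3 clearly implies 4.

Suppose that 1 fails at a unit vector $x$. Let $\varphi$ be its support functional and $h$ the height function, and drop the subscript $x$. Homogeneity gives $Q(\alpha x+w)=|\alpha|^2+Q(w)$ for $w\in\ker\varphi$. So there is a nonzero $w_0\in\ker\varphi$ with $Q(w_0)=0$.

We claim that, for some $c\in(0,1/2]$,
$$\max\{h(w),-\operatorname{Re}A(w)\}\ge c\|w\|^2,\qquad w\in\ker\varphi. \tag{14}$$
Near 0, this follows from $h(w)-\operatorname{Re}A(w)=L(w)+o(\|w\|^2)$. For $\|w\|\ge4$ we have $h(w)\ge\|w\|^2/2$. On the remaining compact set, the left side is continuous and positive. Indeed, if $h(w)=0$, then $h$ vanishes on the segment $[0,w]$, so $Q(w)=0$ and $-\operatorname{Re}A(w)=L(w)>0$.

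Fix $d\ge2$ and a small $\varepsilon>0$, and define
$$f(\alpha x+w)=\alpha^d+\varepsilon\alpha^{d-2}A(w),\qquad w\in\ker\varphi.$$
If $h(w)\ge c\|w\|^2$, then $|1+\varepsilon A(w)|\le1+h(w)$. Otherwise $\|w\|<4$, and (14) gives $\operatorname{Re}A(w)\le-c\|w\|^2$, so $|1+\varepsilon A(w)|\le1$. In both cases $|f(x+w)|\le\|x+w\|^d$. Therefore $\|f\|=1$.

However, for real $t\to0$,
$$\operatorname{Re}F(x+tw_0,x-tw_0,x^{[d-2]})=1+\varepsilon t^2L(w_0)\Big/\binom d2,$$
while $\|x+tw_0\|\,\|x-tw_0\|=1+o(t^2)$. Thus $\|F\|>1$, and 4 fails. $\square$

**Example 6.2** *Uniform convexity and uniform smoothness do not suffice.* On $\mathbb C^2$, put
$$\|z\|^4=|z_1|^4+6|z_1z_2|^2+|z_2|^4=\tfrac12\big((|z_1|+|z_2|)^4+(|z_1|-|z_2|)^4\big).$$
The two expressions show that this is a monotone norm of $(|z_1|,|z_2|)$, and hence a norm. It is real analytic away from 0, so it is smooth and strictly convex.

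Its square is the Euclidean length of $(z_1^2,\sqrt6z_1z_2,z_2^2)$. This map is a holomorphic immersion away from 0, so the norm is strongly pseudoconvex. But $\|(1+t,1-t)\|^4=8+8t^4$ for real $t$, so condition 1 fails. The space is not exact in any degree $d\ge2$.

**Example 6.3** *The $L_p$ result needs complex scalars.* On real $\ell_p^2$ with $p>2$, take $f(x)=x_1^d-x_1^{d-2}x_2^2$. Then $\|f\|=1$, since $|1-t^2|\le\max\{1,t^2\}$. For small $t\ne0$,
$$F\big((1,t),(1,-t),e_1^{[d-2]}\big)=1+t^2\Big/\binom d2>(1+|t|^p)^{2/p}.$$
So exactness fails in every degree $d\ge2$, however close $p$ is to 2. For $p=2$ it holds in every degree [1, 6, 9, 10].
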